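\documentclass[a4paper,11pt]{article}
\usepackage[margin=28truemm]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\cch}{cch}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Eq}{\mathrm{Eq}}

\title{How far generalized Nash representations extend\\ to convex bargaining problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When non-convex problems are admitted, weak independence of irrelevant alternatives and four standard axioms force a bargaining solution to maximize a max-min of weighted Nash products (Nakamura, 2025). We determine how much of this result survives on convex problems. The representation fails for every number $n\ge3$ of players, but an approximate version remains. Each solution satisfying the axioms maximizes some homogeneous welfare function up to a factor of $\sqrt n$, and no factor below $\sqrt{\lfloor n/3\rfloor}$ works for all of them. For convex-valued solutions that commute with relabeling the players, the worst factor has order $\sqrt{n/\ln n}$. Adding Nakamura's independence of timing removes the loss entirely. For solutions that commute with relabeling, the characterization based on that axiom holds on convex problems for every $n\ge 2$.
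\end{abstract}

\section{Introduction}

The solutions of Nash (1950) and Kalai and Smorodinsky (1975) disagree about independence of irrelevant alternatives (IIA), but both obey it among problems in which all players have the same maximal utility. Nakamura (2025) calls this restricted requirement weak IIA. Together with four standard axioms, it implies that a solution maximizes a homogeneous function of normalized utilities, which can be written as a max-min of weighted Nash products. That theorem assumes that the solution is defined on non-convex problems as well. If the players can randomize, as in Nash's model, only convex problems arise, and the axioms have less force.

This paper measures how much force they lose. The \emph{distortion} of a solution is, roughly, the best factor up to which it maximizes a homogeneous welfare function of normalized utilities. On the non-convex domain, Nakamura's axioms imply distortion one. We show that on the convex domain the worst distortion they allow lies between $\sqrt{\lfloor n/3\rfloor}$ and $\sqrt n$. The lower bound comes from a single-valued solution and a cycle of three problems with the same ideal point. In each problem it is feasible to give every player almost $\sqrt{\lfloor n/3\rfloor}$ times what that player receives in the next.

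This example exploits the fact that Nakamura's anonymity axiom concerns only symmetric problems. Requiring the solution to commute with all relabelings of the players helps very little. Cycles still occur for every $n\ge3$. For convex-valued solutions, which include all single-valued ones, the worst distortion falls only to order $\sqrt{n/\ln n}$. Here our two bounds differ asymptotically by a factor of $\sqrt2$.

We then identify an axiom that does close the gap. Nakamura introduces \emph{independence of timing}, an invariance under raising all utilities to a common power, to simplify a welfare function already known to exist. We show that on convex problems this axiom is responsible for the existence of the welfare function. Thus Nakamura's general theorem depends on non-convex problems, whereas its special case does not, provided that anonymity is stated in its relabeling form.

The closest earlier work is Peters and Wakker (1991). For Pareto optimal, continuous, single-valued solutions on convex problems, they show that IIA implies maximization of a real-valued function with two players, but not with more. Their counterexample builds on Gale (1960); see also Bossert (1994). On non-convex domains, rationalizability is studied by Ok and Zhou (1999), Xu and Yoshihara (2013), and Nakada and Nakamura (2025). That IIA permits cycles on convex problems is therefore known. To our knowledge, the bounds on their size, their compatibility with all of the axioms above, and their elimination by independence of timing are new.

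We borrow several ideas from demand theory. Distortion is an analogue of Afriat's (1973) efficiency index, and more closely of the homothetic irrationality index in Klemashev and Shananin (2015). Our solutions are generated by skew-symmetric comparison functions, as in Shafer (1974). Building such a function from finite data by a minimax formula follows John (2001); see also Aguiar, Hjertstrand, and Serrano (2019). We adapt this construction to obtain homogeneity and symmetry. The example for small $n$ uses the insight of Kihlstrom, Mas-Colell, and Sonnenschein (1976) that the weak axiom of revealed preference leaves antisymmetric substitution effects unrestricted.

Sections 2 and 3 set out the model and the axioms. Section 4 states the bounds. Section 5 adds independence of timing, Section 6 treats full IIA, and Section 7 concludes. The proofs are collected in the Appendix.

\section{The bargaining problem}

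\subsection{Preliminary}

There are $n\ge2$ players, and disagreement yields $\zero$. Products, quotients, and powers of vectors are taken coordinatewise and are applied to sets pointwise, with $0^0=1$. The superscripts $k$ and $l$ are always labels, not powers. We write $x\cdot y$ for the inner product, $\|x\|$ for the maximum norm, $\ee_i$ for the $i$th unit vector, and $\one$ for $(1,\dots,1)$. The notation $x\gg y$ means $x_i>y_i$ for all $i$. For a permutation $\pi$, let $x^\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$. Let $\Delta=\{w\in\R^n_+\mid w\cdot\one=1\}$.

A \emph{problem} is a compact set $S\subset\R^n_+$ that is comprehensive (if $\zero\le y\le x\in S$, then $y\in S$) and has $b_i(S)=\max_{x\in S}x_i>0$ for all $i$. Let $\mathcal B$ be the set of problems and $\cC$ the set of convex problems. A superscript $\Eq$ on a domain restricts it to problems with $b_1(S)=\dots=b_n(S)$. A problem is \emph{normalized} if $b(S)=\one$.

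\subsection{Bargaining solutions}

A \emph{solution} $F$ selects a nonempty set $F(S)\subset S$ from every problem in its domain. The domain is $\cC$ unless we say otherwise. A solution is \emph{single-valued} (\emph{convex-valued}) if every $F(S)$ is a singleton (is convex).

A \emph{welfare function} is a continuous $V:\R^n_+\to\R_+$ such that $V(\alpha x)=\alpha V(x)$ for $\alpha>0$, and $V(x)>V(y)$ whenever $x\gg y$. It need not be symmetric. The \emph{distortion} $D(F)$ is the infimum of the numbers $\lambda\ge1$ for which some welfare function $V$ satisfies
\[
V\bigl(y/b(S)\bigr)\le\lambda\,V\bigl(x/b(S)\bigr)\qquad\text{for all }S\in\cC,\ x\in F(S),\ y\in S.
\]

A \emph{$\lambda$-cycle} of $F$ consists of problems $S_1,\dots,S_L$ and points $x^k\in F(S_k)$ with $x^k\gg\zero$ and $\lambda x^{k+1}\in S_k$, where indices are taken modulo $L$. If $\lambda>1$, no function that increases with respect to $\gg$ is maximized at $x^k$ on $S_k$ for every $k$, whether it is homogeneous or not. If the problems are normalized, multiplying the defining inequalities around the cycle gives $D(F)\ge\lambda$.

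\section{Axioms for solutions}

We call the following five conditions of Nakamura (2025) the \emph{basic axioms}. All problems mentioned in an axiom are required to be in the domain.

\begin{description}
\item[Intermediate Pareto.] No $x\in F(S)$ admits $y\in S$ with $y\gg x$, and some $x\in F(S)$ admits no $y\in S\setminus\{x\}$ with $y\ge x$.
\item[Scale Invariance.] $F(aS)=aF(S)$ whenever $a\gg\zero$.
\item[Anonymity.] If $S^\pi=S$ for every $\pi$, then $F(S)^\pi=F(S)$ for every $\pi$.
\item[Continuity.] If $S_k\to S$ in the Hausdorff metric, $x^k\in F(S_k)$, and $x^k\to x$, then $x\in F(S)$.
\item[Weak IIA.] Suppose that $b(S)$ and $b(T)$ are multiples of $\one$. If $T\subset S$ and $T$ meets $F(S)$, then $F(T)=T\cap F(S)$.
\end{description}

By Theorem 1 and Lemma 1 of Nakamura (2025), a solution on $\mathcal B$ that satisfies these axioms selects the maximizers of $V(x/b(S))$ for a symmetric welfare function $V$. On positive vectors, this function has the form
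\begin{equation}\label{eq:nak}
V(x)=\max_{c\in\mathbb C}\min_{w\in\Delta}c(w)\prod_i x_i^{w_i}
\end{equation}
for a family $\mathbb C$ of log-convex functions. In particular, on $\mathcal B$ the basic axioms imply the following condition.

\begin{description}
\item[Strong Anonymity.] $F(S^\pi)=F(S)^\pi$ for every $S$ and every $\pi$.
\end{description}

On $\cC$ they do not imply it, so we study both forms of anonymity.

\section{The limits of the general representation}

Our first result determines the worst distortion under the basic axioms, up to a factor that tends to $\sqrt3$.

\begin{theorem}\label{thm:basic}
\leavevmode
\begin{enumerate}
\item[(i)] Every solution on $\cC$ that satisfies the basic axioms has $D(F)\le\sqrt n$.
\item[(ii)] Let $n\ge6$ and $1<\lambda<\sqrt{\lfloor n/3\rfloor}$. Some single-valued solution on $\cC$ satisfies the basic axioms and has a $\lambda$-cycle of three normalized problems. In particular, $D(F)\ge\lambda$.
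\end{enumerate}
\end{theorem}

A normalized convex problem lies between the unit simplex and the unit cube, so efficiency alone gives distortion at most $n$, with $V(x)=\|x\|$. The theorem says that the other axioms reduce this trivial bound to its square root and, up to a constant, no further.

Let $D_n$ be the supremum of $D(F)$ over the convex-valued solutions on $\cC$ that satisfy the basic axioms and strong anonymity.

\begin{theorem}\label{thm:anon}
\leavevmode
\begin{enumerate}
\item[(i)] For every $n\ge3$, some single-valued solution on $\cC$ satisfies the basic axioms and strong anonymity and has a $\lambda$-cycle of normalized problems with $\lambda>1$.
\item[(ii)] As $n\to\infty$,
\[
(1-o(1))\sqrt{\frac{n}{2e\ln n}}\;\le\;D_n\;\le\;(1+o(1))\sqrt{\frac{n}{e\ln n}}.
\]
The lower bound is achieved by single-valued solutions, and the upper bound by symmetric welfare functions.
\end{enumerate}
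\end{theorem}

The logarithm has a simple origin. In Theorem \ref{thm:basic}, three groups of equal size take turns at being favored. A strongly anonymous arbitrator cannot tell such groups apart and can respond only to the size of the favored group. Shrinking this group by $d$ players allows a revealed gain of about $\sqrt d$. After $n/d$ steps the group is exhausted, and restoring it costs a factor of about $n$. The average gain per step is thus about $\sqrt d\,n^{-d/n}$, which is largest at $d=n/(2\ln n)$.

\section{A special case: independence of timing}

In Nakamura's model of linear technologies, $S^m$ is the set of outcomes obtained by running a technology profile in $S$ for $m$ periods. Since $S^m$ need not be convex, we impose the corresponding axiom only when it is.

\begin{description}
\item[Independence of Timing.] If $m\in\mathbb N$ and $S,S^m\in\cC$, then $F(S^m)=F(S)^m$.
\end{description}

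A collection $\cW$ of subsets of $\Delta$ is \emph{symmetric} if $W^\pi\in\cW$ for all $W\in\cW$ and all $\pi$. Compactness of $\cW$ refers to the Hausdorff metric.

\begin{theorem}\label{thm:timing}
Let $n\ge2$ and let $F$ be a solution on $\cC$.
\begin{enumerate}
\item[(i)] If $F$ satisfies the basic axioms and independence of timing, then there is a welfare function $V$ with $F(S)\subset\argmax_{x\in S}V(x/b(S))$ for all $S\in\cC$. Hence $D(F)=1$.
\item[(ii)] $F$ satisfies the basic axioms, strong anonymity, and independence of timing if and only if there is a nonempty, symmetric, compact collection $\cW$ of nonempty closed convex subsets of $\Delta$ such that
\begin{equation}\label{eq:dual}
F(S)=\argmax_{x\in S}\ \max_{W\in\cW}\min_{w\in W}\prod_i\Bigl(\frac{x_i}{b_i(S)}\Bigr)^{w_i}\qquad\text{for all }S\in\cC.
\end{equation}
\end{enumerate}
\end{theorem}

Part (ii) extends Proposition 1 of Nakamura (2025) to convex problems. To see the idea, take logarithms of utilities. One would like to exclude a cycle through $x$, $y$, and an equal allocation by offering these three outcomes together. On a convex domain the arbitrator can evade this test by choosing a point inside the triangle that they span. Independence of timing, however, makes choices invariant under dilations centered at the equal allocation. A suitable dilation carries the chosen point to the side joining $x$ and $y$, where it can be compared with the original choice.

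\section{Full IIA and homogeneity}

Theorem 2 of Nakamura (2025) obtains \eqref{eq:nak} for unnormalized utilities. It replaces weak IIA by \emph{IIA}, which drops the condition on $b(S)$ and $b(T)$. It also replaces scale invariance by \emph{homogeneity}: $F(\alpha S)=\alpha F(S)$ for scalars $\alpha>0$. On convex problems, this result does not survive even approximately.

\begin{proposition}\label{prop:full}
For every $n\ge3$ and $\lambda>1$, some single-valued solution on $\cC$ satisfies intermediate Pareto, homogeneity, strong anonymity, continuity, and IIA, and has a $\lambda$-cycle of three problems.
\end{proposition}

The problems in this cycle are not required to be normalized. The finite bound in Theorem \ref{thm:basic} is therefore due to the normalization by $b(S)$.

\section{Concluding remark}

On convex problems with many players, the basic axioms guarantee welfare maximization only up to a factor of order $\sqrt n$. With independence of timing they guarantee it exactly. We have not settled three finer points: the leading constants in Theorems \ref{thm:basic} and \ref{thm:anon}, whether the upper bound in Theorem \ref{thm:anon} needs convex values, and whether the basic axioms imply distortion one for multi-valued solutions when $n=2$.

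\appendix
\section{Appendix: proofs of the results}

Write $\cch A$ for the convex comprehensive hull of $A\subset\R^n_+$, and let $Q=[0,1]^n$. For $p\in Q$, the set $T_p=\{y\in Q\mid p\cdot y\le1\}$ is a normalized convex problem.

If $S\in\cC$ and $0<\rho\le1$, then $S^\rho\in\cC$, because $t\mapsto t^\rho$ is concave and $S$ is comprehensive. Let
\[
\cD=\{S\in\mathcal B\mid S^{1/m}\in\cC\text{ for some }m\in\mathbb N\}.
\]
This domain contains $\cC$ and is closed under finite intersections, rescaling, permutations, and positive powers. Each $S\in\cD$ contains $x^\alpha y^{1-\alpha}$ whenever $x,y\in S$ and $\alpha\in[0,1]$, by the inequality of arithmetic and geometric means applied in $S^{1/m}$.

For $S\in\cD$, the gauge $g_S(y)=\inf\{\alpha>0\mid y\in\alpha S\}$ is homogeneous and nondecreasing on $\R^n_+$, and $S=\{y\mid g_S(y)\le1\}$. For convex $S$ it is subadditive and continuous. It is continuous in general because $g_S(y)=g_{S^{1/m}}(y^{1/m})^m$. If $S$ is convex and normalized, then
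\begin{equation}\label{eq:sandwich}
\|y\|\le g_S(y)\le y\cdot\one\le n\|y\|.
\end{equation}
Intermediate Pareto implies $g_S(x)=1$ for $x\in F(S)$.

\subsection{Four lemmas}

The first lemma gives the weak axiom of revealed preference and its homothetic form (cf.\ Varian, 1983).

\begin{lem}\label{lem:warp}
Let $F$ be a solution on $\cC$ or $\cD$ that satisfies intermediate Pareto, scale invariance, and weak IIA. Let $b(S)$ and $b(T)$ be multiples of $\one$, and let $x\in F(S)$ and $z\in F(T)$. Then (a) if $x\in T$ and $z\in S$, we have $x\in F(T)$; and (b) $g_T(x)g_S(z)\ge1$.
\end{lem}

\begin{proof}
(a) By comprehensiveness, $b_i(S\cap T)=\min\{b_i(S),b_i(T)\}$. Weak IIA therefore gives $F(S)\cap T=F(S\cap T)=F(T)\cap S$.

(b) Multiplying $T$ and $z$ by a common scalar does not change the product, so assume $g_S(z)=1$. If $g_T(x)<1$, then (a) gives $x\in F(T)$, which requires $g_T(x)=1$.
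\end{proof}

\begin{lem}\label{lem:reg}
If $V:\R^n_+\to\R_+$ is homogeneous, nondecreasing, and upper semicontinuous, and $V(\one)>0$, then $V$ is a welfare function.
\end{lem}

\begin{proof}
If $y^k\to y$ and $0<\alpha<1$, then eventually $y^k\ge\alpha y$. So $V$ is lower semicontinuous. If $x\gg y$, then $V(x)>0$ and $y\le\alpha x$ for some $\alpha\in(0,1)$. So $V(y)<V(x)$.
\end{proof}

The next lemma yields both upper bounds.

\begin{lem}\label{lem:upper}
Let $F$ satisfy the basic axioms on $\cC$. Let $X\subset\R^n_+\setminus\{\zero\}$, and suppose that the set $\mathcal A$ of pairs $(S,x)$ with $S\in\cC$ normalized and $x\in F(S)\cap X$ is nonempty. Let $\Phi:X\to\R$ satisfy $\Phi\ge\|\cdot\|$, and let $\Lambda\ge1$. Suppose that every normalized $S\in\cC$ has a constant $\kappa_S>0$ with
\[
\kappa_S\Phi\le g_S\le\Lambda\kappa_S\Phi\quad\text{on }X.
\]
Then some welfare function $V$ satisfies $V(y)\le\sqrt\Lambda\,V(x)$ for all $(S,x)\in\mathcal A$ and $y\in S$.
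\end{lem}

\begin{proof}
For $(S,x)\in\mathcal A$, put $c(S,x)=\sqrt{\Phi(x)/\kappa_S}$. Since $\kappa_S\Phi(x)\le g_S(x)=1$, we have $c(S,x)\ge\Phi(x)\ge\|x\|\ge1/n$. By Lemma \ref{lem:reg},
\[
V(y)=\inf_{(T,z)\in\mathcal A}c(T,z)\,g_T(y)
\]
is a welfare function. Fix $(S,x)\in\mathcal A$. Then $V(y)\le c(S,x)$ for $y\in S$. For each $(T,z)\in\mathcal A$, Lemma \ref{lem:warp}(b) gives
\[
g_T(x)^2\ge\frac{g_T(x)}{g_S(z)}\ge\frac{\kappa_T\Phi(x)}{\Lambda\kappa_S\Phi(z)}=\frac{c(S,x)^2}{\Lambda\,c(T,z)^2}.
\]
Hence $V(x)\ge c(S,x)/\sqrt\Lambda$.
\end{proof}

The last lemma extends finitely many prescribed choices to a solution on all of $\cC$. All our examples come from it.

\begin{lem}\label{lem:ext}
Let $x^k,p^k\gg\zero$, $k=1,\dots,L$, satisfy
\begin{equation}\label{eq:data}
p^k\cdot x^k=1,\qquad(p^k\cdot x^l)(p^l\cdot x^k)>1\quad(k\ne l).
\end{equation}
\begin{enumerate}
\item[(a)] Some single-valued solution $G$ on $\cC$ satisfies intermediate Pareto, homogeneity, continuity, and IIA, and has $G(S)=\{x^k\}$ whenever $x^k\in S\subset\{y\mid p^k\cdot y\le1\}$.
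\item[(b)] The solution $F(S)=b(S)G(S/b(S))$ satisfies intermediate Pareto, scale invariance, continuity, and weak IIA, and it agrees with $G$ on $\cC^\Eq$.
\item[(c)] If $x^k_1\ge\dots\ge x^k_n$ and $p^k_1<\dots<p^k_n$ for every $k$, then $G$ and $F$ can be taken to be strongly anonymous.
\end{enumerate}
\end{lem}

\begin{proof}
Part (b) follows directly from (a), and $F$ inherits strong anonymity from $G$. We prove (a) and (c) together.

\emph{Step 1: the data.} Let $E$ be the set of pairs $(x^k,p^k)$. In case (c), add all their images $(x^\pi,p^\pi)$ under permutations. Any two pairs $(x,p),(x',p')\in E$ satisfy
\[
x=x'\quad\text{or}\quad(p\cdot x')(p'\cdot x)>1.
\]
In case (c) this follows from the rearrangement inequality: permuting $x^l$ cannot lower $p^k\cdot x^l$, and it strictly raises it if the vector changes.

Let $Z=\R^n_+\setminus\{\zero\}$ and $h(y)=2\ln\sum_i\sqrt{y_i}$. On $Z$, the function $h$ is continuous, symmetric, strictly concave, and strictly increasing in each coordinate. Also $h(ty)=h(y)+\ln t$, so $\nabla h(x)\cdot x=1$ for $x\gg\zero$. Replace each $(x,p)\in E$ by $(x,\tilde p)$, where $\tilde p=(p-\varepsilon\nabla h(x))/(1-\varepsilon)$. Since $E$ is finite, we can fix $\varepsilon\in(0,1)$ so small that all the new pairs satisfy
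\[
\tilde p\gg\zero,\qquad\tilde p\cdot x=1,\qquad(\tilde p\cdot x')(\tilde p'\cdot x)\ge1.
\]

\emph{Step 2: a comparison function.} Let $K\subset\R^{2n}_+$ be the closed convex hull of the points $(tx,\tilde p/t)$, where $t>0$ and $(x,p)\in E$. For $y,z\in Z$ and for $A=(u,r)$ and $B=(v,q)$ in $K$, put
\[
H_{y,z}(A,B)=r\cdot y-q\cdot z+\tfrac12(q\cdot u-r\cdot v),\qquad
\varphi(y,z)=\inf_{A\in K}\sup_{B\in K}H_{y,z}(A,B).
\]
The function $H_{y,z}$ is affine in each of $A$ and $B$, and $H_{y,z}(A,B)=-H_{z,y}(B,A)$.

Let $Y\subset Z$ be compact. The second components of points of $K$ lie in a cone generated by finitely many positive vectors. So there is $\kappa>0$ with $r\cdot y\ge\kappa\,r\cdot\one$ for all $(u,r)\in K$ and $y\in Y$. Choose a generating point $A_0=(u',r')$ of $K$ with $\|u'\|\le\kappa$. Then $r'\gg\zero$, and for $y,z\in Y$,
\[
H_{y,z}(A,A_0)\ge\tfrac12\kappa\,r\cdot\one+\tfrac12r'\cdot u-r'\cdot z.
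\]
Thus $H_{y,z}(A,A_0)\to+\infty$ as $\|A\|\to\infty$, and $H_{y,z}(A_0,B)\to-\infty$ as $\|B\|\to\infty$, uniformly in $y,z\in Y$.

A continuous convex-concave function on a product of closed convex Euclidean sets has a saddle point if it has these two coercivity properties (Ekeland and Temam, 1976, Chapter VI). Every saddle point $(\bar A,\bar B)$ satisfies $H_{y,z}(\bar A,A_0)\le H_{y,z}(A_0,\bar B)$. Hence the saddle points are bounded uniformly in $y,z\in Y$. On $Y\times Y$, therefore, $\varphi$ is the value of the same game played on a fixed compact convex subset of $K$. It follows that $\varphi$ is finite and continuous on $Z\times Z$, and that $\varphi(y,z)=-\varphi(z,y)$.

As an infimum of nondecreasing affine functions of $y$, the function $\varphi(\cdot,z)$ is concave and nondecreasing. Since $K$ is invariant under $(u,r)\mapsto(tu,r/t)$, we have $\varphi(ty,tz)=\varphi(y,z)$. In case (c), likewise, $\varphi(y^\pi,z^\pi)=\varphi(y,z)$.

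Fix $(x,p)\in E$. Every $(v,q)\in K$ satisfies $q\cdot x+\tilde p\cdot v\ge2$. Indeed, this linear inequality holds at the generating points, where the two terms have product at least one. Taking $A=(x,\tilde p)$ gives
\[
\varphi(y,x)\le\tilde p\cdot y-\tfrac12\inf_{(v,q)\in K}(q\cdot x+\tilde p\cdot v)\le\tilde p\cdot y-1.
\]
Now define $\psi(y,z)=(1-\varepsilon)\varphi(y,z)+\varepsilon(h(y)-h(z))$. This function is continuous and skew-symmetric, and it has the same invariances as $\varphi$. It is strictly concave and strictly increasing in $y$. By concavity of $h$,
\begin{equation}\label{eq:support}
\psi(y,x)\le p\cdot y-1\qquad\text{for all }(x,p)\in E,\ y\in Z.
\end{equation}

\emph{Step 3: the solution.} Let
\[
G(S)=\{x\in S\cap Z\mid\psi(y,x)\le0\text{ for all }y\in S\cap Z\}.
\]
The set $S'=\{y\in S\mid y\cdot\one\ge\min_ib_i(S)\}$ is a compact convex subset of $Z$. By convexity of $S$, every other point of $S\cap Z$ can be scaled up to a point of $S'$. The minimax theorem and skew-symmetry give $x\in S'$ with $\psi(\cdot,x)\le0$ on $S'$. Monotonicity then gives $x\in G(S)$.

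If $x\ne x'$ were both in $G(S)$, then $\psi(x',x)=0=\psi(x,x)$. Strict concavity would give $\psi((x+x')/2,x)>0$, which is impossible. So $G$ is single-valued, and IIA follows from its definition. Strict monotonicity of $\psi$ gives intermediate Pareto and $G(S)\subset S'$. The invariances of $\psi$ give homogeneity and, in case (c), strong anonymity. The prescribed choices follow from \eqref{eq:support}.

Finally, let $S_l\to S$ and $G(S_l)=\{z^l\}$ with $z^l\to z$. Then $z\in S$, and $z\ne\zero$ because $z^l\cdot\one\ge\min_ib_i(S_l)$. Each $y\in S\cap Z$ is a limit of points $y^l\in S_l\cap Z$. So $\psi(y,z)=\lim_l\psi(y^l,z^l)\le0$, which proves continuity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:basic}}

(i) By \eqref{eq:sandwich}, Lemma \ref{lem:upper} applies with $X=\R^n_+\setminus\{\zero\}$, $\Phi=\|\cdot\|$, $\kappa_S=1$, and $\Lambda=n$. Scale invariance extends its conclusion to problems that are not normalized.

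(ii) Write $n=3m+j$ with $0\le j\le2$, and fix $\mu$ with $\lambda<\mu<\sqrt m$. Take disjoint groups $N_1,N_2,N_3$ of $m$ players each, with indices modulo $3$. Put
\[
x^k_i=\begin{cases}1/\mu&\text{if }i\in N_k,\\0&\text{otherwise,}\end{cases}
\qquad
p^k_i=\begin{cases}\mu/m&\text{if }i\in N_k,\\1/m&\text{if }i\in N_{k+1},\\1&\text{otherwise.}\end{cases}
\]
Then $p^k\cdot x^k=1$, $p^k\cdot x^{k+1}=1/\mu$, and $p^{k+1}\cdot x^k=m/\mu$. The products in \eqref{eq:data} equal $m/\mu^2>1$.

Add the fourth pair $(\one,\one/n)$. Since $m+1>2\mu$ and $m>\mu$, its product with each of the other pairs is
\[
\frac{(p^k\cdot\one)(x^k\cdot\one)}{n}=\frac{(\mu+1+m+j)m}{\mu n}>\frac{3m+j}{n}=1.
\]
Replace each of $x^1,x^2,x^3$ by the positive vector $(x^k+\delta\one)/(1+\delta\,p^k\cdot\one)$. For small $\delta>0$, condition \eqref{eq:data} still holds, as do $\lambda\|x^{k+1}\|<1$ and $\lambda p^k\cdot x^{k+1}<1$.

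Let $F$ be given by Lemma \ref{lem:ext}. Then $F(T_{p^k})=\{x^k\}$ and $\lambda x^{k+1}\in T_{p^k}$, which is the required cycle. To check anonymity, let $S\in\cC$ be symmetric and let $\alpha=\max_{y\in S}y\cdot\one/n$. Averaging over permutations shows that $\alpha\one\in S$. The fourth pair, applied to $S/\alpha$, gives $F(S)=\{\alpha\one\}$. \qed

\subsection{Proof of Theorem \ref{thm:anon}}

\emph{Part (i).} Fix $a\in(0.4,0.6)^n$ with strictly decreasing coordinates. Since $n\ge3$, there are orthonormal vectors $u,v$ orthogonal to $\one$. For $\eta>0$ and $s\in\R$, put
\[
\xi(s)=\eta(u\cos s+v\sin s),\quad w(s)=\one/n-\xi'(s),\quad x(s)=a\exp\xi(s),\quad p(s)=w(s)/x(s).
\]
Fix $\eta$ so small that, for all $s$, the vectors $x(s)$ and $p(s)$ lie in $(0,1)^n$, the coordinates of $x(s)$ strictly decrease, and those of $p(s)$ strictly increase. Then $w(s)\in\Delta$, $w(s)\gg\zero$, and $p(s)\cdot x(s)=1$.

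If $t-s$ is not a multiple of $2\pi$, the vector $\xi(t)-\xi(s)$ is not constant. Jensen's inequality gives
\[
p(s)\cdot x(t)=\sum_iw_i(s)e^{\xi_i(t)-\xi_i(s)}>e^{w(s)\cdot(\xi(t)-\xi(s))}=e^{-\eta^2\sin(t-s)}.
\]
Thus the pairs $(x^k,p^k)=(x(2\pi k/L),p(2\pi k/L))$, $k=1,\dots,L$, satisfy \eqref{eq:data}.

Since $w(s)\cdot\xi'(s)=-\eta^2$, we have $p(s)\cdot x(s+t)=1-\eta^2t+O(t^2)$ uniformly in $s$. For large $L$, therefore, $p^k\cdot x^{k+1}<1$ for all $k$ modulo $L$. So $\lambda x^{k+1}\in T_{p^k}$ for all $k$, for some $\lambda>1$. Lemma \ref{lem:ext}(c) supplies the solution.

\medskip
\emph{Part (ii), lower bound.} Let
\[
L=\lceil2\ln n\rceil,\qquad d=\lfloor n/L\rfloor,\qquad\beta=1+1/n,\qquad s=\bigl\lfloor\sqrt{d(1-1/L)}/\beta\bigr\rfloor.
\]
Take $n$ large enough that $2\le s\le d$. For $k=1,\dots,L$, define
\[
u^k_i=\begin{cases}\beta&\text{if }i\le kd,\\1/n&\text{otherwise,}\end{cases}
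\qquad
v^k_i=\begin{cases}\beta&\text{if }i>kd-s+1,\\1/n&\text{otherwise.}\end{cases}
\]
Each of these vectors is an indicator vector plus $\one/n$. Expanding the inner product gives
\[
v^k\cdot u^l=\max\{(l-k)d+s-1,\,0\}+1+\frac{(l-k)d+s}{n}.
\]
In particular, $v^k\cdot u^k=s\beta$ and $v^k\cdot u^{k-1}\le1$. If $l=k+j$ with $j\ge1$, then $d\le jd\le n-d$, so
\[
(v^k\cdot u^l)(v^l\cdot u^k)>jd\,(1-jd/n)\ge d(1-d/n)\ge d(1-1/L)\ge(s\beta)^2.
\]
Hence $x^k=u^k/s$ and $p^k=v^k/\beta$ satisfy \eqref{eq:data}, with $\|x^k\|<1$ and $p^k\in Q$. Moreover,
\begin{equation}\label{eq:chain}
\frac s\beta\,x^{k-1}\in T_{p^k}\quad(k\ge2),\qquad\frac{s}{n\beta}\,x^L\in T_{p^1},
\end{equation}
where the last inclusion holds because $u^L\cdot\one=Ld+1\le n\beta$.

To make the coordinates of $p^k$ strictly increasing, subtract $\delta(n,n-1,\dots,1)$ from it, and rescale $x^k$ to restore $p^k\cdot x^k=1$. For small $\delta>0$, Lemma \ref{lem:ext}(c) applies and yields $F$ with $F(T_{p^k})=\{x^k\}$. The sets $T_{p^k}$ have only grown, so for small $\delta$, \eqref{eq:chain} remains true with $s-1$ in place of $s$.

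Suppose that a welfare function $V$ approximates $F$ with factor $\lambda$. Apply the defining inequality to the $L$ inclusions and multiply. The positive numbers $V(x^k)$ cancel, and we obtain
\[
\lambda\ge\frac{s-1}{\beta}\,n^{-1/L}\ge\frac{s-1}{\beta\sqrt e}=(1-o(1))\sqrt{\frac n{2e\ln n}}.
\]

\medskip
\emph{Part (ii), upper bound.} Let $F$ be convex-valued and satisfy the basic axioms and strong anonymity. Write $x^\downarrow$ and $x^\uparrow$ for the nonincreasing and nondecreasing rearrangements of $x$.

\begin{claim}\label{cl:sort}
For every normalized $S\in\cC$ there is a normalized $T\in\cC$ such that $x^\downarrow\in F(T)$ for all $x\in F(S)$, and $y^\downarrow\in T$ for all $y\in S$.
\end{claim}

\begin{proof}
Let $P=\{p\ge\zero\mid p\cdot y\le1\text{ for all }y\in S\}$, a compact convex subset of $Q$. By separation and comprehensiveness, $S=\bigcap_{p\in P}T_p$. The map $p\mapsto T_p$ is Hausdorff continuous. So the correspondence
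\[
(p,z)\mapsto\Bigl(\argmax_{q\in P}q\cdot z\Bigr)\times F(T_p)
\]
on $P\times Q$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(p,z)$. Then $q\cdot z\le p\cdot z\le1$ for all $q\in P$, so $z\in S$. Weak IIA gives $F(S)\subset F(T_p)$.

Fix $x\in F(S)$. Among the rearrangements of $x$ that lie in $F(T_p)$, let $x'$ minimize $p\cdot x'$. Suppose that $p_i<p_j$ and $x'_i<x'_j$. Let $\pi$ exchange $i$ and $j$, and put $x''=(x')^\pi$. Then $p\cdot x''<p\cdot x'$, so $x''\in T_p$ and $x'\in(T_p)^\pi$. Strong anonymity gives $x''\in F((T_p)^\pi)$. Lemma \ref{lem:warp}(a) now gives $x''\in F(T_p)$, contrary to the choice of $x'$.

Thus a single permutation takes $x'$ to $x^\downarrow$ and $p$ to $p^\uparrow$. By strong anonymity, $x^\downarrow\in F(T_{p^\uparrow})$. For $y\in S$, the rearrangement inequality gives $p^\uparrow\cdot y^\downarrow\le p\cdot y\le1$. Take $T=T_{p^\uparrow}$.
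\end{proof}

Let $X$ be the set of nonzero nonincreasing vectors in $\R^n_+$. For large $n$, define $c>0$ by $e^{cn}=n/(\ln n)^3$, and let $\eta=1/\ln n$. For $u\in X$, put
\[
\Phi(u)=\max\Bigl\{u_1,\ \max_{0\le j<n}\ c\,e^{1+cj}\sum_{i>j}u_i\Bigr\},
\]
and let
\[
\Lambda=\frac{e^{cn}}\eta+\frac1{(1-\eta)ec}=(1+o(1))\frac n{e\ln n}.
\]

\begin{claim}\label{cl:phi}
For every normalized $S\in\cC$ and all $u,v\in X$, we have $g_S(u)/\Phi(u)\le\Lambda\,g_S(v)/\Phi(v)$.
\end{claim}

\begin{proof}
By homogeneity assume $u_1=v_1=1$, so that $\Phi(u)\ge1$ and $g_S(v)\ge1$. Let $\theta=\eta\,\Phi(v)e^{-cn}$, and let $m$ be the number of coordinates of $v$ that are at least $\theta$. For each $j$,
\[
\sum_{i>j}v_i\le\max\{m-j,0\}+\theta(n-j).
\]
Using $et\le e^t$, we obtain $\Phi(v)\le e^{cm}+\theta e^{cn}$. That is, $e^{cm}\ge(1-\eta)\Phi(v)$.

We have $u_i\le v_i/\theta$ for $i\le m$. Subadditivity of $g_S$ and \eqref{eq:sandwich} therefore give
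\[
g_S(u)\le\frac{g_S(v)}\theta+\sum_{i>m}u_i
\le\frac{e^{cn}g_S(v)}{\eta\,\Phi(v)}+\frac{\Phi(u)}{c\,e^{1+cm}}
\le\Lambda\,\frac{\Phi(u)\,g_S(v)}{\Phi(v)}.\qedhere
\]
\end{proof}

By the two claims, Lemma \ref{lem:upper} applies with $\kappa_S=\inf_Xg_S/\Phi>0$. Let $V$ be the resulting function. By Claim \ref{cl:sort}, $V(y^\downarrow)\le\sqrt\Lambda\,V(x^\downarrow)$ whenever $S$ is normalized, $x\in F(S)$, and $y\in S$. Since $y\mapsto V(y^\downarrow)$ is a symmetric welfare function, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:timing}}

Let $F$ satisfy the basic axioms and independence of timing. Extend it to $\cD$ by setting $F(S)=F(S^{1/m})^m$ whenever $S^{1/m}\in\cC$. Two admissible integers $m$ and $m'$ give the same set, as one sees by comparing each with $mm'$. The extension inherits intermediate Pareto, scale invariance, and weak IIA. It also inherits strong anonymity when $F$ has it. Moreover,
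\begin{equation}\label{eq:power}
F(S^t)=F(S)^t\qquad\text{for all }S\in\cD,\ t>0.
\end{equation}
For rational $t$ this follows from the definition. For general $t$, take positive rationals $t_k\to t$, and take $m$ so large that $S^{t/m}$ and all the $S^{t_k/m}$ are convex. Continuity gives $F(S)^{t/m}\subset F(S^{t/m})$, so $F(S)^t\subset F(S^t)$. Applying this inclusion to $S^t$ and $1/t$ gives equality.

Define
\[
V(y)=\inf\bigl\{\|z\|\,g_T(y)\bigm|T\in\cD^\Eq,\ z\in F(T)\bigr\}.
\]
Taking $T=Q$ shows that $V(y)\le\|y\|$. Since $1=g_T(z)\le\|z\|g_T(\one)$, we have $V(\one)=1$. By Lemma \ref{lem:reg}, $V$ is a welfare function. By \eqref{eq:power}, $V(y^t)=V(y)^t$ for all $t>0$.

\begin{claim}\label{cl:max}
If $S\in\cD^\Eq$, $x\in F(S)$, and $y\in S$, then $V(y)\le V(x)$.
\end{claim}

\begin{proof}
Suppose not. After multiplying $S$, $x$, and $y$ by a scalar, we may assume $V(x)<1<V(y)$. By the definition of $V$ and scale invariance, there are $U\in\cD^\Eq$ and $u\in F(U)$ with $\|u\|=1$ and $g_U(x)<1$. Fix $\gamma>1$ with $g_U(\gamma x)<1$. Let $M=\max\{1,\gamma\|x\|,\|y\|\}$, and let $a$ range over the list
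\[
\one,\quad\gamma x,\quad y,\quad M\ee_1,\ \dots,\ M\ee_n.
\]
For $m\in\mathbb N$, put $R_m=(\cch\{a^{1/m}\})^m\in\cD^\Eq$ and choose $z^{(m)}\in F(R_m)$. Then $z^{(m)}\le(\sum_a\mu^{(m)}_aa^{1/m})^m$ for some probability weights $\mu^{(m)}$. Along a subsequence, $z^{(m)}\to z$ and $\mu^{(m)}\to\mu$.

Power means increase with their exponent, so $z\le(\sum_a\mu_aa^{1/j})^j$ for each fixed $j$. Letting $j\to\infty$ gives
\begin{equation}\label{eq:geo}
z\le\prod_aa^{\mu_a}.
\end{equation}
Since $y\in R_m$, we have $\|z^{(m)}\|\ge V(y)$. Thus $\|z\|>1$.

\emph{Case 1: no $M\ee_i$ has positive weight under $\mu$.} By \eqref{eq:geo}, $z\le((\gamma x)^\alpha y^{1-\alpha})^t$ for some $\alpha,t\in[0,1]$. Here $t>0$, because $\|z\|>1$. The set $R_m$ contains $\one$ and is closed under weighted geometric means, so $R_m\subset R_m^{1/t}$. Hence $R_m^{1/t}$ contains $\gamma x$ and $u$. By \eqref{eq:power}, $(z^{(m)})^{1/t}$ is chosen from $R_m^{1/t}$.

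Compare this choice with $x\in F(S)$ and with $u\in F(U)$ by Lemma \ref{lem:warp}(b), and pass to the limit. We obtain
\[
g_S(z^{1/t})\ge\gamma,\qquad g_U(z^{1/t})\ge1.
\]
Since $x^\alpha y^{1-\alpha}\in S$, we also have $g_S(z^{1/t})\le\gamma^\alpha$. Thus $\alpha=1$. But then $g_U(z^{1/t})\le g_U(\gamma x)<1$, a contradiction.

\emph{Case 2: some $M\ee_i$ has positive weight.} By \eqref{eq:geo}, $z\le M\ee_i$. Take any $T\in\cD^\Eq$ and $v\in F(T)$. Since $\one\in R_m$, we have $g_{R_m}(v)\le\|v\|$. Lemma \ref{lem:warp}(b) gives, in the limit,
\[
1\le\|v\|\,g_T(z)\le M\|v\|/b_1(T).
\]
The same inequality holds for $v^t\in F(T^t)$, with the same $M$. Letting $t\to\infty$ yields $\|v\|=b_1(T)$. This is true of every chosen point in every problem in $\cD^\Eq$. Since $b_1(T)g_T(x)\ge\|x\|$, it follows that
\[
V(x)\ge\|x\|=b_1(S)\ge\|y\|\ge V(y),
\]
again a contradiction.
\end{proof}

Claim \ref{cl:max} and scale invariance prove part (i). For part (ii), assume also strong anonymity, so that $V$ is symmetric. We must show that every maximizer of $V$ is chosen. For a normalized $S\in\cC$, a point $a\in S$, and $\varepsilon\in(0,1)$, let
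\[
S_\varepsilon(a)=\Bigl(\cch\bigl(((1-\varepsilon)S)^{1/2}\cup\{a^{1/2},\ee_1,\dots,\ee_n\}\bigr)\Bigr)^2.
\]

\begin{claim}\label{cl:expose}
We have $(1-\varepsilon)S\subset S_\varepsilon(a)\subset S$. If $z\in S_\varepsilon(a)$ and $g_S(z)=1$, then $z\le a$ or $z$ is one of the $\ee_i$. A point chosen from $S_\varepsilon(a)$ for all $\varepsilon$ belongs to $F(S)$.
\end{claim}

\begin{proof}
For $z\in S_\varepsilon(a)$, there are $y\in S$ and probability weights $\nu,\mu_0,\mu_1,\dots,\mu_n$ with
\[
z\le r:=\Bigl(\nu((1-\varepsilon)y)^{1/2}+\mu_0a^{1/2}+\sum_{i=1}^n\mu_i\ee_i\Bigr)^2\le q:=\nu y+\mu_0a+\sum_{i=1}^n\mu_i\ee_i\in S,
\]
by Jensen's inequality. This proves the second inclusion, and the first is clear.

If $g_S(z)=1$, then $r_i=q_i>0$ for some $i$, since otherwise $z\le\alpha q$ with $\alpha<1$. This equality forces $\nu y_i=0$. It also forces each of the points $(1-\varepsilon)y,a,\ee_1,\dots,\ee_n$ that has positive weight to have $i$th coordinate $q_i$. So only $a$ and $\ee_i$ can have positive weight. If $\mu_0=0$, then $z\le\ee_i$ and hence $z=\ee_i$. Otherwise $\mu_i=0$ or $a_i=1$, and in either case $z\le a$.

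The last assertion follows from \eqref{eq:power} and continuity, applied to the convex problems $S_\varepsilon(a)^{1/2}\to S^{1/2}$.
\end{proof}

\begin{claim}\label{cl:all}
$F(S)=\argmax_SV$ for every normalized $S\in\cC$.
\end{claim}

\begin{proof}
The problems $S_\varepsilon(a)$ are normalized and lie in $\cD$, so Claim \ref{cl:max} applies to them. Since $V(\ee_i)=V(\ee_i)^2$ and $V$ is symmetric, the numbers $V(\ee_i)$ are all $0$ or all $1$.

Suppose that they are $0$. Let $x$ maximize $V$ on $S$, so that $V(x)>0$. Every $z\in F(S_\varepsilon(x))$ satisfies $V(x)\le V(z)\le g_S(z)V(x)$. Thus $g_S(z)=1$, and $z$ is not one of the $\ee_i$. Claim \ref{cl:expose} gives $z\le x$. By intermediate Pareto some such $z$ is undominated, and it must equal $x$. Hence $x\in F(S)$.

Suppose that they are $1$. Then $V=\|\cdot\|$. By Claims \ref{cl:max} and \ref{cl:expose}, only the $\ee_i$ can be chosen from the symmetric problem $Q_\varepsilon(\zero)$. By anonymity all of them are, so they belong to $F(Q)$. Weak IIA then gives $F(S)=S\cap F(Q)$ for every normalized $S\in\cC$. It remains to show that $F(Q)$ contains every $a\in Q$ with $\|a\|=1$.

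First let $a$ have exactly one coordinate equal to $1$. Let $T$ be the convex comprehensive hull of its $n$ cyclic shifts. Then $T$ is normalized, and every point of $T$ of norm one lies below a shift. By Claim \ref{cl:max} and intermediate Pareto, some shift belongs to $F(T)\subset F(Q)$. Anonymity gives $a\in F(Q)$. Such vectors $a$ are dense among the points of $Q$ of norm one, and $F(Q)$ is closed by continuity.
\end{proof}

The passage from $V$ to \eqref{eq:dual} is the dual-self representation of Chandrasekher, Frick, Iijima, and Le Yaouanq (2022), used as in Nakamura (2025). We include a short derivation. The function $I(\xi)=\ln V(\exp\xi)$ on $\R^n$ is symmetric and nondecreasing, and $I(t\xi+\alpha\one)=tI(\xi)+\alpha$ for $t\ge0$ and $\alpha\in\R$. For $u\in\R^n$, the set $W_u=\{w\in\Delta\mid w\cdot u\ge I(u)\}$ is nonempty, since $I(u)\le\max_iu_i$. Linear programming duality gives
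\[
\min_{w\in W_u}w\cdot\xi=\max_{t\ge0}\Bigl\{tI(u)+\min_i(\xi_i-tu_i)\Bigr\}\le I(\xi),
\]
with equality when $u=\xi$. Let $\cW$ be the Hausdorff closure of $\{W_u\mid u\in\R^n\}$. It has the properties listed in the theorem, and on positive vectors $V$ agrees with
\[
V_\cW(x)=\max_{W\in\cW}\min_{w\in W}\prod_ix_i^{w_i}.
\]

For any $\cW$ as in the theorem, the inner minimum equals $\inf_{\delta>0}\min_{w\in W}\prod_i(x_i+\delta)^{w_i}$. It is therefore upper semicontinuous in $(x,W)$. By compactness, the maximum is attained and $V_\cW$ is upper semicontinuous. By Lemma \ref{lem:reg}, $V_\cW$ is a welfare function. For the collection constructed above, continuity gives $V=V_\cW$ on all of $\R^n_+$. Claim \ref{cl:all} and scale invariance now yield \eqref{eq:dual}.

Conversely, let $F$ be given by \eqref{eq:dual}. We have just seen that $V_\cW$ is a welfare function. Its monotonicity gives intermediate Pareto, since a maximizer with the largest coordinate sum is undominated. Its homogeneity gives weak IIA, and its symmetry gives strong anonymity. Scale invariance is built into the formula. Continuity follows from that of $V_\cW$ and $b$. Finally, $V_\cW(x^m)=V_\cW(x)^m$ and $b(S^m)=b(S)^m$ give independence of timing. \qed

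\subsection{Proof of Proposition \ref{prop:full}}

Take $k\in\{1,2,3\}$ modulo $3$. Define positive vectors $y^1,y^2,y^3$ by
\[
y^k_k=1,\qquad y^{k+1}_k=\frac1{2\lambda},\qquad y^{k-1}_k=4\lambda,\qquad y^k_i=1\quad(i>3).
\]
Then $(\ee_k\cdot y^{k+1})(\ee_{k+1}\cdot y^k)=2$. Choose $q^k\gg\zero$ with $q^k\cdot y^k=1$, so close to $\ee_k$ that the pairs $(y^k,q^k)$ satisfy \eqref{eq:data} and $\lambda q^k\cdot y^{k+1}<1$.

Let $a=(M^{-1},\dots,M^{-n})$, $x^k=ay^k$, and $p^k=q^k/a$. The inner products are unchanged, and for large $M$ the ordering conditions of Lemma \ref{lem:ext}(c) hold. The resulting solution $G$ chooses $x^k$ from $S_k=\{y\ge\zero\mid p^k\cdot y\le1\}$, and $\lambda x^{k+1}\in S_k$. \qed

\end{document}
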